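\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ig}{I_{\mathrm{good}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}

\title{Robust Learning of Exponential Families:\\ Isoperimetry in Place of Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn an exponential family in total variation, one must estimate its mean in a norm that depends on the unknown parameter. This is a serious obstacle when an $\epsilon$ fraction of the data is corrupted. Known efficient algorithms either assume that the Fisher information is given up to constant factors, or use sum-of-squares relaxations and at least $d^2$ samples in dimension $d$. We give an algorithm that needs no bound on the condition number and uses $\tilde O(d/\epsilon^2)$ samples. It assumes a Poincar\'e inequality for the whitened sufficient statistic, at the true parameter only, and the ability to sample from Gaussian tilts of the model. When the Poincar\'e constant is bounded, its error is $O(\epsilon\sqrt{\log(1/\epsilon)})$, which is optimal for efficient statistical query algorithms. As a consequence, every log-concave exponential family can be learned in polynomial time from $\tilde O(d/\epsilon^2)$ samples to error $O(\epsilon\log(1/\epsilon))$, provided that $\epsilon\le c/\log^3 d$. A dimension-free bound on the KLS constant would make the tolerated fraction an absolute constant.
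\end{abstract}

\section{Introduction}

Exponential families are a standard way to turn a list of features into a probabilistic model. They are fitted to logged decisions, to measurements that have passed through a selection rule, and to other data that no model describes exactly. The maximum likelihood estimator matches the empirical mean of the features, so a small fraction of faulty records can determine its output.

Let $\nu$ be a known measure on $\RR^d$, and consider the distributions
\[
p_\theta(dx)\ \propto\ e^{\ip{\theta}{x}}\,\nu(dx).
\]
Here we identify an observation with its sufficient statistic, which preserves total variation distances within the family. We receive samples from an arbitrary distribution $q$ with $\TV(q,p_{\theta^*})\le\epsilon$, and want $\hat\theta$ such that $\TV(p_{\hat\theta},p_{\theta^*})$ is not much larger than $\epsilon$. Since likelihood ratio tests are halfspaces, minimum distance estimation achieves error $O(\epsilon)$ with $O(d/\epsilon^2)$ samples \cite{DL01}. It is not computationally efficient.

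Near $\theta^*$, total variation is governed by the Fisher information $\Sigma=\Cov(p_{\theta^*})$, and this matrix can vary enormously over the family. Suppose that $\nu$ is uniform on a polytope. For large $\theta^*$, the distribution concentrates near one of possibly exponentially many faces. It is wide along that face and thin across it. A learner must be most accurate in the thin directions, and it does not know which directions these are.

\paragraph{Robust statistics.}
Efficient high-dimensional robust estimation began with \cite{DKKLMS,LRV}. That literature offers two routes to our problem.
\begin{enumerate}
\item Diakonikolas, Kane, Stewart and Sun \cite{DKSS} obtain error $O(\epsilon\log(1/\epsilon))$ from $\tilde O(d/\epsilon^2)$ samples. Their hypotheses force $cI\preceq\Cov(p_\theta)\preceq CI$ throughout a known convex parameter set. They point out that it is unclear how to obtain a robust algorithm when the relevant scale depends on the unknown parameter.
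\item Sum-of-squares algorithms \cite{KSS} estimate the mean and covariance in an affine-invariant way under a Poincar\'e inequality. They work with fourth moments, and take at least $d^2$ samples for constant $\epsilon$.
\end{enumerate}
The quadratic cost appears unavoidable for methods that ignore $\nu$. Already for a Gaussian with unknown covariance, there are nearly quadratic statistical query and low-degree lower bounds for spectral covariance estimation and for mean estimation in Mahalanobis norm \cite{DKS17,DHPT}. The reason is that outliers can inflate a thin direction until, to low moments, it looks like every other direction. We ask whether knowing $\nu$ is enough to remove the conditioning assumption while keeping the sample size near-linear.

\paragraph{Our contribution.}
We show that it is, for families with good isoperimetry. Let $\psi$ bound the Poincar\'e constant of $p_{\theta^*}$ after whitening, and let $R$ be a crude bound on the size of $\theta^*$ and of the data. For $\epsilon\le c/\psi^3$, our algorithm has
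\[
\text{sample size }\ O\Big(\frac{d\log d+\log\log R}{\epsilon^2}\Big)
\qquad\text{and error }\ O\Big(\epsilon\sqrt{\psi\log(1/\epsilon)}+\epsilon\psi^{3/2}\Big).
\]
It runs in polynomial time given a sampler for Gaussian tilts of $\nu$, and it also recovers $\Sigma$ up to a constant factor (Theorem~\ref{thm:main}). For log-concave $\nu$, such samplers exist and $\psi=O(\log d)$. To our knowledge, this gives the first efficient robust learner with near-linear sample size for all log-concave exponential families (Theorem~\ref{thm:logconcave}).

The result has three limitations. As in \cite{DKSS}, the adversary chooses $q$ before the samples are drawn, whereas sum-of-squares methods also handle adaptive adversaries. We have not optimized the powers of $\psi$, and the fraction that we tolerate for general log-concave families is $c/\log^3d$. Finally, discrete families, which \cite{DKSS} can treat when they are well conditioned, do not satisfy our assumption.

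\paragraph{Techniques and Relation to [DKSS21].}
The algorithm of \cite{DKSS} alternates between robustly estimating the mean and using the fitted model to predict the covariance. This needs a good covariance estimate to get started. We instead begin at a scale so small that no knowledge of $\theta^*$ is needed.

Add Gaussian noise of covariance $\Lambda$ to a data point, and then resample the point from its posterior under the current parameter $\theta$. If $\theta=\theta^*$, the normalized residual is exactly a standard Gaussian, whatever $\nu$ is. Otherwise its mean is approximately $B\Lambda^{1/2}(\theta^*-\theta)$, where $B$ is the average normalized posterior covariance. The Jacobian $B$ can be read off from the cross-covariance between the residual and the injected noise. Both of these vectors have essentially known covariance, so $B$ can be estimated robustly in operator norm from a near-linear number of samples.

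We take $\Lambda=sM$, where $M$ is a corrupted empirical covariance, and increase $s$ geometrically, making one Newton step per level. If $B$ stays well conditioned, we reach an accurate estimate. If $B$ develops a small eigenvalue, the Poincar\'e inequality shows that the eigenvector is a direction in which $M$ is much larger than $\Sigma$. This is just the kind of direction that the lower bounds above conceal. We filter along it and start again. Since $M$ is determined by a subset of $\tilde O(d)$ points, a union bound lets us reuse the same samples after every restart.

\paragraph{Further related work.}
The resampling step is one step of the proximal sampler \cite{LST}. Using it for estimation is a form of contrastive divergence \cite{Hinton}, and the resulting moment is a stochastic gradient of the recovery likelihood of \cite{Gao}. Posterior covariances under Gaussian noise are the central object of stochastic localization \cite{Eldan}. The inequality relating them to the Poincar\'e constant is known \cite{CCSW,KO}, and we include a short proof. The link between isoperimetry and the efficiency of local estimators on clean data was developed in \cite{KHR}. We use the reweighting program of \cite{CDG} and the one-point filter of \cite{PBR}. Generic robust gradient methods \cite{Sever,PSBR} have parameter error that grows with the condition number. Robust score matching by a geometric median of means was studied in \cite{SMD}.

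\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{v}_M=(v^TMv)^{1/2}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. Running times count operations on real numbers; we ignore numerical precision in linear algebra and convex programming.

\begin{definition}
A random vector $X$ with covariance $\Sigma\succ0$ is \emph{$\psi$-isoperimetric} if $\Var f(X)\le\psi\,\EE\norm{\nabla f(X)}_\Sigma^2$ for every locally Lipschitz, square-integrable $f$.
\end{definition}

This property is invariant under invertible affine maps. Linear functions show that $\psi\ge1$.

\begin{definition}[\cite{LST}]
A \emph{restricted Gaussian oracle} for $\nu$ takes $a\in\RR^d$, $Q\succ0$ and $\gamma>0$. It returns a sample from a law within total variation $\gamma$ of the distribution proportional to $\exp(\ip{a}{x}-\frac12x^TQx)\,\nu(dx)$.
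\end{definition}

If any one $p_\theta$ is normalizable, then all of these distributions are.

\paragraph{Outline.}
Section~\ref{sec:model} states our assumptions. Section~\ref{sec:probe} gives the subroutine that estimates a moment and its Jacobian at one noise level. Section~\ref{sec:anneal} contains the full algorithm and the main theorem. Section~\ref{sec:apps} treats log-concave families and discusses what cannot be improved.

\section{Robust Exponential Family Model}\label{sec:model}

The learner has a restricted Gaussian oracle for $\nu$, independent samples from $q$, and the numbers $\epsilon,\psi,R$ below. We write $p^*=p_{\theta^*}$, with mean $\mu$ and covariance $\Sigma\succ0$.

\begin{assumption}\label{ass}
For some $\theta^*\in\RR^d$, $\epsilon>0$, $\psi\ge1$ and $R\ge16$, the following hold.
\begin{itemize}
\item \textbf{Contamination.} $\TV(q,p^*)\le\epsilon$.
\item \textbf{Crude bounds.} $\norm{\theta^*}\le R$ and $\EE_{p^*}\norm{X}^2\le R^2$.
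\item \textbf{Isoperimetry.} $p^*$ is $\psi$-isoperimetric.
\item \textbf{Corruption level.} $\epsilon\le c_0/\psi^3$, for a sufficiently small absolute constant $c_0$.
\end{itemize}
\end{assumption}

Nothing is assumed about the smallest eigenvalue of $\Sigma$, or about the other members of the family. The bound $R$ may be as large as $\exp(\poly(d))$ without affecting the form of our guarantees.

For $\Lambda\succ0$, let $U=\Lambda^{-1/2}X$ with $X\sim p^*$, let $G\sim N(0,I)$ be independent of $X$, and define
\[
B(\Lambda)=\EE\,\Cov(U\mid U+G).
\]
We use isoperimetry only through the next lemma (proof in Appendix~\ref{app:model}).

\begin{lemma}\label{lem:iso}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] $\EE_{p^*}\ip{v}{X-\mu}^4\le(1+4\psi)\norm{v}_\Sigma^4$ for every $v$.
\item[(b)] If $\norm{\theta-\theta^*}_\Sigma\le1/\psi$, then $p_\theta$ is normalizable and $\TV(p_\theta,p^*)\le7\norm{\theta-\theta^*}_\Sigma$.
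\item[(c)] If $M\succeq\Sigma$ and $0<s\le\psi$, then $\ sB(sM)\preceq M^{-1/2}\Sigma M^{-1/2}\preceq2\psi B(sM)$.
\end{enumerate}
\end{lemma}

\section{The \textsc{Probe} Algorithm}\label{sec:probe}

Algorithm~\ref{alg:probe} tests a parameter $\theta$ at noise covariance $\Lambda$. It perturbs and resamples each data point, and then reweights the residuals so that their second moment is small in every direction. Finding the weights is a semidefinite program.

\begin{algorithm}[ht]
\caption{\textsc{Probe}}\label{alg:probe}
\begin{algorithmic}[1]
\Procedure{Probe}{$X_1,\dots,X_n;\ \theta,\Lambda$}
\For{$i=1,\dots,n$}
\State Draw $G_i\sim N(0,I)$ and set $Y_i\gets X_i+\Lambda^{1/2}G_i$
\State Draw $X_i'$ from the oracle with $a=\theta+\Lambda^{-1}Y_i$ and $Q=\Lambda^{-1}$
\State $W_i\gets\Lambda^{-1/2}(Y_i-X_i')$
\EndFor
\State Minimize $\norm{\frac1n\sum_iw_iW_iW_i^T}$, to within $\epsilon$, over $w\in[0,1]^n$ with $\sum_iw_i\ge(1-3\epsilon)n$
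\State \textbf{return} $\hat g=\frac1n\sum_iw_iW_i$ and $\hat B=I-\frac1{2n}\sum_iw_i(W_iG_i^T+G_iW_i^T)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We treat the oracle as exact until the proof of the main theorem. Write $B=B(\Lambda)$, and let
\[
h=\Lambda^{1/2}(\theta^*-\theta)
\]
be the parameter error at the scale of the noise. We first describe the effect of \textsc{Probe} on a clean point. The key fact is that an error in $\theta$ acts as a shift of the Gaussian noise, so no regularity of $\nu$ is needed (proof in Appendix~\ref{app:population}).

\begin{lemma}\label{lem:population}
Let $\xi=(G,W)\in\RR^{2d}$ be generated as in \textsc{Probe} from a point $X\sim p^*$, and suppose that $\norm{h}\le1$. Then
\[
\norm{\EE W-Bh}\le\norm{h}^2,\qquad
\left\lVert\EE\,\xi\xi^T-\begin{pmatrix}I&I-B\\ I-B&I\end{pmatrix}\right\rVert\le C\norm{h}.
\]
Moreover $\norm{\ip{u}{\xi}}_{L^k}\le C\sqrt k$ for every unit vector $u$ and every $k\ge1$.
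\end{lemma}

In particular, the clean residuals have second moment close to $I$. After reweighting, this leaves the outliers little room in any direction, and both outputs are accurate (proof in Appendix~\ref{app:probe}).

\begin{lemma}\label{lem:probe}
Let $(X_i,X_i^\circ)_{i\le n}$ be i.i.d.\ pairs with $X_i^\circ\sim p^*$. Fix $\theta$ and $\Lambda$ with $\norm{h}\le r\le1$. Suppose that $t\ge1$, $\log(1/\epsilon)\le\ell\le1/\epsilon$ and $d+t\le\epsilon^2\ell n$. Outside an event of probability $8e^{-t}$, the following holds. If $X_i\ne X_i^\circ$ for at most $3\epsilon n$ indices, then the output of \textsc{Probe} on $X_1,\dots,X_n$ satisfies
\begin{equation}\label{eq:accurate}
\norm{\hat B-B}\le C_0(r+\epsilon\ell),\qquad
\norm{\hat g-Bh}\le C_0\big(r^2+\sqrt{\epsilon r}+\epsilon\sqrt\ell\big).
\end{equation}
\end{lemma}

\section{The \textsc{Filtered-Anneal} Algorithm}\label{sec:anneal}

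The full algorithm uses two batches of data. The first supplies a matrix $M\succeq\Sigma$. The second is passed to \textsc{Anneal} (Algorithm~\ref{alg:anneal}), which returns either a parameter or a direction in which $M$ is too large. In the latter case, \textsc{Filtered-Anneal} (Algorithm~\ref{alg:filtered}) deletes one point from the first batch and tries again. We set
\begin{gather*}
m=\lceil C_1\psi^2d\log(2d)\rceil,\qquad
n=\Big\lceil C_2\,\frac{d\log(2d)+\log\log R}{\epsilon^2}\Big\rceil,\qquad
J=\Big\lceil\log_4\frac{4\psi R^4}{\epsilon^3}\Big\rceil,\\
\beta=\frac1{200\psi},\qquad \ell=\psi^2+\log(1/\epsilon),\qquad r=C_3\psi\epsilon\sqrt\ell.
\end{gather*}
The constants $C_1,C_2,C_3$ are chosen large, in this order, and then $c_0$ is chosen small. Since $\epsilon\psi^3\le c_0$ and $\epsilon^{2/3}\log(1/\epsilon)\le1$, we have
\begin{equation}\label{eq:small}
\psi r\le C_3\big(c_0+c_0^{2/3}\big),\qquad \psi\epsilon\ell\le c_0+c_0^{1/3}.
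\end{equation}
So we may assume that $\psi r$ and $\psi\epsilon\ell$ are below any given absolute constant.

\begin{algorithm}[ht]
\caption{\textsc{Anneal}}\label{alg:anneal}
\begin{algorithmic}[1]
\Procedure{Anneal}{$X_1,\dots,X_n;\ M$}
\State $\theta\gets0$
\For{$j=J,J-1,\dots,0$}
\State $\Lambda\gets4^{-j}\psi M$
\State Update $\theta$ by rounding $\Lambda^{1/2}\theta$ to a nearest point of $(\epsilon/\sqrt d)\,\mathbb Z^d$
\State $(\hat g,\hat B)\gets\textsc{Probe}(X_1,\dots,X_n;\theta,\Lambda)$
\If{$\hat B$ has a unit eigenvector $v$ with eigenvalue below $1/(64\psi)$}
\State \textbf{return} the direction $z=M^{-1/2}v$
\EndIf
\State $\theta\gets\theta+\Lambda^{-1/2}\hat B^{-1}\hat g$
\EndFor
\State \textbf{return} the parameter $\theta$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Filtered-Anneal}}\label{alg:filtered}
\begin{algorithmic}[1]
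\Procedure{Filtered-Anneal}{$\epsilon,\psi,R$}
\State Draw $V_1,\dots,V_{2m}$ and $X_1,\dots,X_n$ from $q$
\State Replace each sample of norm greater than $R/\sqrt\epsilon$ by $0$
\State $Z_i\gets(V_{2i}-V_{2i-1})/\sqrt2$ for $i\in[m]$, and $S\gets[m]$
\For{$\lfloor\beta m\rfloor$ rounds}
\State $M_S\gets\frac2m\sum_{i\in S}Z_iZ_i^T$, and \textbf{fail} if $M_S$ is singular
\State Run $\textsc{Anneal}(X_1,\dots,X_n;M_S)$
\If{it returns a parameter $\hat\theta$}
\State \textbf{return} $(\hat\theta,M_S)$
\Else
\State Delete one $i\in S$, drawn with probability proportional to $\ip{z}{Z_i}^2$
\EndIf
\EndFor
\State \textbf{fail}
\EndProcedure
\end{algorithmic}
\end{algorithm}

We begin with \textsc{Anneal}. Each Newton step brings $\norm{h}$ down to $r/4$, which pays for rounding and for the move to the next level. If a step cannot be taken, Lemma~\ref{lem:iso}(c) shows that the returned direction is thin (proof in Appendix~\ref{app:anneal}).

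\begin{lemma}\label{lem:anneal}
Under Assumption~\ref{ass}, suppose that $\Sigma\preceq M\preceq(4R^2/\epsilon)I$. Suppose also that every call to \textsc{Probe} with $\norm h\le r$ satisfies \eqref{eq:accurate}. Then one of the following occurs.
\begin{itemize}
\item \textsc{Anneal} returns a direction $z$ with $\norm{z}_\Sigma^2\le\norm{z}_M^2/16$.
\item \textsc{Anneal} returns a parameter $\hat\theta$ with $\norm{\hat\theta-\theta^*}_M\le r/\sqrt\psi$, and $M\preceq128\,\Sigma$.
\end{itemize}
\end{lemma}

Next, the inequality $M_S\succeq\Sigma$ survives every deletion that the algorithm might make, and the good points cannot account for an excess of variance (proof in Appendix~\ref{app:batch}).

\begin{lemma}\label{lem:batch}
Under Assumption~\ref{ass}, with probability at least $0.97$, both of the following hold.
\begin{enumerate}
\item[(a)] There is a set $\Ig\subseteq[m]$ with $|\Ig|\ge(1-\beta/4)m$ and $\frac1m\sum_{i\in\Ig}Z_iZ_i^T\preceq2\Sigma$.
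\item[(b)] Every $S\subseteq[m]$ with $|S|\ge(1-\beta)m$ satisfies $\Sigma\preceq M_S\preceq(4R^2/\epsilon)I$.
\end{enumerate}
\end{lemma}

Together, these lemmas show that most deletions remove an outlier, so the loop ends with a parameter. This gives our main result (proof in Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, \textsc{Filtered-Anneal} draws $O((d\log(2d)+\log\log R)/\epsilon^2)$ samples. It uses $\poly(d,1/\epsilon,\log R)$ time and oracle calls, each call with inverse polynomial accuracy. With probability at least $0.93$, it returns $(\hat\theta,M)$ such that $\Sigma\preceq M\preceq128\,\Sigma$ and
\[
\TV(p_{\hat\theta},p^*)\ \le\ 7\norm{\hat\theta-\theta^*}_M\ \le\ C\epsilon\Big(\sqrt{\psi\log(1/\epsilon)}+\psi^{3/2}\Big).
\]
\end{theorem}

\section{Applications}\label{sec:apps}

\paragraph{Log-Concave Exponential Families.}
Suppose that $\nu$ has a log-concave density. Then so does $p^*$, and Klartag \cite{Klartag} showed that every log-concave distribution on $\RR^d$ is $C\log(2d)$-isoperimetric. Each distribution requested from the oracle is log-concave too, with log-density equal to that of $\nu$ plus an explicit quadratic. It can be sampled in polynomial time under the usual conditions for log-concave sampling, namely an evaluation oracle together with a starting point and a priori radius bounds \cite{LV06,LV07}.

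The matrix $M$ from Theorem~\ref{thm:main} is the preconditioner that the algorithm of \cite{DKSS} lacks. Running that algorithm afterwards removes $\psi$ from the error (proof in Appendix~\ref{app:apps}).

\begin{theorem}\label{thm:logconcave}
Let $\nu$ have a log-concave density. Suppose that the contamination condition and the crude bounds of Assumption~\ref{ass} hold, with $\epsilon\le c/\log^3(2d)$. There is an algorithm that draws $\tilde O((d+\log\log R)/\epsilon^2)$ samples, uses $\poly(d,1/\epsilon,\log R)$ time and calls to a log-concave sampler, and with probability at least $0.9$ returns $\hat\theta$ with
\[
\TV(p_{\hat\theta},p^*)\le O(\epsilon\log(1/\epsilon)).
\]
\end{theorem}

Any better bound on the isoperimetric constant may be substituted for $\log(2d)$. With the dimension-free bound conjectured by Kannan, Lov\'asz and Simonovits \cite{KLS}, Theorem~\ref{thm:main} itself tolerates a constant $\epsilon$ and has error $O(\epsilon\sqrt{\log(1/\epsilon)})$.

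Theorem~\ref{thm:logconcave} covers Gibbs distributions with a linear objective on a convex body, at any temperature. It covers $k\times k$ Wishart distributions with unknown scale matrix and a known number of degrees of freedom, at least $k+1$. It also covers $N(\theta,I)$ truncated to a known convex set. Parameter recovery for truncated Gaussians is usually studied under a lower bound on the mass of the set \cite{DGTZ}. Our guarantee concerns the truncated distribution and needs no such bound.

\paragraph{Limits on Improvement.}
The Gaussian location family is log-concave and has $\psi=1$. For this family, error $\alpha$ requires $\Omega(d/\alpha^2)$ samples. Moreover, statistical query algorithms need superpolynomial resources to reach error $o(\epsilon\sqrt{\log(1/\epsilon)})$ in our contamination model \cite{DKS17}. So the sample size in Theorem~\ref{thm:main} is optimal up to logarithmic factors, and for bounded $\psi$ its error matches the statistical query bound.

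The oracle alone cannot replace the isoperimetry assumption. When $\nu$ is an explicit finite list of points, the oracle is trivial to implement, but a standard reduction from agnostic learning of halfspaces applies (proof in Appendix~\ref{app:apps}).

\begin{proposition}\label{prop:hard}
Fix $\epsilon\in(0,1/50]$. Consider instances where $\nu$ is the counting measure on a given finite set, $R$ is given in binary, and only the contamination condition and the crude bounds are promised. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm returns $\hat\theta$ with $\TV(p_{\hat\theta},p^*)\le1/5$ with probability $2/3$ on all such instances.
\end{proposition}

\appendix

\section{Omitted proofs from Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
\textbf{First claim.} By Lemma~\ref{lem:exp}, all moments of $X$ are finite. Isoperimetry applied to $f(x)=\ip{v}{x-\mu}^2$ gives $\Var f\le4\psi\norm v_\Sigma^4$. Adding $(\EE f)^2=\norm v_\Sigma^4$ proves the claim.

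\medskip\noindent\textbf{Second claim.} Let $F=\ip{\theta-\theta^*}{X-\mu}$ and $\sigma=\norm{\theta-\theta^*}_\Sigma$. We may assume that $\sigma>0$. Put $\lambda=\sqrt\psi\,\sigma\le1$. Lemma~\ref{lem:exp} gives $\EE e^{|F|/\lambda}\le6$. Comparing power series, $|e^F-1-F|\le\lambda^2e^{|F|/\lambda}$. Therefore
\[
\EE|e^F-1|\le\sigma+6\psi\sigma^2\le7\sigma.
\]
So $\kappa=\EE e^F$ is finite, and $p_\theta$ has density $e^F/\kappa$ with respect to $p^*$. By Jensen's inequality $\kappa\ge1$, and hence
\[
\TV(p_\theta,p^*)=\frac{\EE|e^F-\kappa|}{2\kappa}\le\frac{\EE|e^F-1|+|\kappa-1|}{2}\le7\sigma.
\]

\medskip\noindent\textbf{Third claim.} Let $U=(sM)^{-1/2}X$ and $B=B(sM)$. Then $s\Cov(U)=M^{-1/2}\Sigma M^{-1/2}\preceq I$. The law of total covariance gives $B\preceq\Cov(U)$, which is the left inequality.

By affine invariance, $\Var f(U)\le P\,\EE\norm{\nabla f(U)}^2$ with $P=\psi/s$. Fix $v\in\RR^d$ and a bounded measurable function $\phi$, and let $\bar\phi(u)=\EE\phi(u+G)$. Then
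\[
\EE\big(\ip vU-\phi(U+G)\big)^2=b_1+b_2,\qquad
b_1=\EE\big(\ip vU-\bar\phi(U)\big)^2,\qquad b_2=\EE\Var\big(\phi(U+G)\mid U\big).
\]
The function $\bar\phi$ is smooth, with $\nabla\bar\phi(u)=\EE[G(\phi(u+G)-\bar\phi(u))]$. Testing against unit vectors and using Cauchy--Schwarz gives $\norm{\nabla\bar\phi(u)}^2\le\Var\phi(u+G)$. So $\Var\bar\phi(U)\le Pb_2$, and
\[
\Var\ip vU\le\big(\sqrt{b_1}+\sqrt{Pb_2}\big)^2\le(1+P)\,\EE\big(\ip vU-\phi(U+G)\big)^2.
\]
Now let $\phi(U+G)$ converge in $L^2$ to $\EE[\ip vU\mid U+G]$. This yields $\Cov(U)\preceq(1+P)B$. Multiplying by $s$ and using $s+\psi\le2\psi$ gives the right inequality.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:probe}}

\subsection{Proof of Lemma~\ref{lem:population}}\label{app:population}

\begin{proof}
Let $\pi$ be the law of $U=\Lambda^{-1/2}X$. Put $y=U+G$ and $U'=\Lambda^{-1/2}X'$, so that $W=y-U'$. Given $(U,G)$, the law of $U'$ is proportional to
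\begin{equation}\label{eq:shift}
\exp\big(-\ip hu-\tfrac12\norm{y-u}^2\big)\,\pi(du)\ \propto\ \exp\big(-\tfrac12\norm{y-h-u}^2\big)\,\pi(du).
\end{equation}
We write $\EE_h$ for expectation in this experiment.

If $h=0$, then \eqref{eq:shift} is the conditional law of $U$ given $y$. So $G=y-U$ and $W=y-U'$ are conditionally i.i.d.\ given $y$. In particular $W\sim N(0,I)$, and
\[
\EE_0WG^T=\EE\big[\EE[G\mid y]\,\EE[G\mid y]^T\big]=I-\EE\Cov(G\mid y)=I-B.
\]
Thus $\EE_0\,\xi\xi^T$ is the block matrix in the statement. For a unit vector $u$, the variable $\ip u\xi$ is a sum of two centered Gaussians of variance at most one, so its $L^k$ norm is at most $C\sqrt k$.

For general $h$, equation \eqref{eq:shift} says that $(G-h,W-h)$ is generated by the experiment with $h=0$, except that the noise has law $N(-h,I)$. Hence, for every test function $F$,
\begin{equation}\label{eq:cm}
\EE_hF(G,W)=\EE_0\big[L\,F(G+h,W+h)\big],\qquad L=\exp\big(-\ip hG-\tfrac12\norm h^2\big).
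\end{equation}
For $\norm h\le1$, Gaussian integration gives $\EE_0L=1$ and
\[
\EE_0(L-1)^2=e^{\norm h^2}-1\le2\norm h^2,\qquad
\EE_0\big(L-1+\ip hG\big)^2=e^{\norm h^2}-1-\norm h^2\le\norm h^4.
\]
By \eqref{eq:cm},
\[
\EE_hW=h+\EE_0[LW]=h-(I-B)h+\EE_0\big[(L-1+\ip hG)W\big].
\]
The last term has norm at most $\norm h^2$, by Cauchy--Schwarz in each direction. This proves the first bound.

For a unit vector $u\in\RR^{2d}$, put $b=\ip{u}{(h,h)}$, so that $|b|\le\sqrt2\norm h$. Then
\[
\EE_h\ip u\xi^2-\EE_0\ip u\xi^2=\EE_0\big[(L-1)\ip u\xi^2\big]+2b\,\EE_0\big[L\ip u\xi\big]+b^2.
\]
Each term has absolute value at most $C\norm h$, which proves the second bound. Finally,
\[
\EE_h|\ip u\xi|^k\le(\EE_0L^2)^{1/2}\big(\EE_0|\ip u\xi+b|^{2k}\big)^{1/2}\le(C\sqrt k)^k.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

\begin{proof}
Let $\mathcal I=\{i:X_i=X_i^\circ\}$. Generate residuals $W_i^\circ$ from the clean points using the same noise $G_i$, coupled so that $W_i^\circ=W_i$ for $i\in\mathcal I$. The vectors $\xi_i=(G_i,W_i^\circ)$ are i.i.d.\ with the law described in Lemma~\ref{lem:population}. Since $(d+t)/n\le\epsilon^2\ell\le1$, Lemma~\ref{lem:subg} shows that with probability at least $1-4e^{-t}$,
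\begin{equation}\label{eq:emp}
\Big\lVert\frac1n\sum_i\xi_i-\EE\xi\Big\rVert\le C\epsilon\sqrt\ell,\qquad
\Big\lVert\frac1n\sum_i\xi_i\xi_i^T-\EE\,\xi\xi^T\Big\rVert\le C\epsilon\sqrt\ell.
\end{equation}
The hypotheses imply $\epsilon n\ge1$, so $k=\lceil6\epsilon n\rceil\le7\epsilon n$. Apply Lemma~\ref{lem:subg} to each set $T$ of $k$ indices, with $t+k\log(en/k)$ in place of $t$. With probability at least $1-4e^{-t}$, all of these sets satisfy
\[
\Big\lVert\sum_{i\in T}\xi_i\xi_i^T\Big\rVert\le C\big(d+t+k\log(en/k)\big)\le Cn\epsilon\ell.
\]
Taking $T$ to index the $k$ largest terms in a given direction, we obtain
\begin{equation}\label{eq:tails}
\Big\lVert\frac1n\sum_ia_i\xi_i\xi_i^T\Big\rVert\le C\epsilon\ell
\qquad\text{for all }a\in[0,1]^n\text{ with }\sum_ia_i\le6\epsilon n.
\end{equation}

Now assume \eqref{eq:emp}, \eqref{eq:tails} and $|\mathcal I|\ge(1-3\epsilon)n$. Let $a_i=1-w_i\mathbf 1[i\in\mathcal I]$, so that $\sum_ia_i\le6\epsilon n$. For any function $F$,
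\begin{equation}\label{eq:split}
\frac1n\sum_iw_iF(G_i,W_i)=\frac1n\sum_iF(\xi_i)-\frac1n\sum_ia_iF(\xi_i)+\frac1n\sum_{i\notin\mathcal I}w_iF(G_i,W_i).
\end{equation}
Fix a unit vector $v\in\RR^d$. We use \eqref{eq:split} three times.

\medskip\noindent\textbf{The outliers.} By \eqref{eq:emp} and Lemma~\ref{lem:population}, the matrix $\frac1n\sum_iW_i^\circ(W_i^\circ)^T$ is within $\tau=C(r+\epsilon\sqrt\ell)$ of $I$. The indicator of $\mathcal I$ is a feasible weight vector. So for $F=\ip vW^2$, the left side of \eqref{eq:split} is at most $1+\tau+\epsilon$. The first two terms on the right add up to at least $1-\tau-C\epsilon\ell$. Therefore
\begin{equation}\label{eq:outliers}
\frac1n\sum_{i\notin\mathcal I}w_i\ip v{W_i}^2\le C(r+\epsilon\ell).
\end{equation}

\medskip\noindent\textbf{The mean.} Take $F=\ip vW$. The first term on the right of \eqref{eq:split} is within $r^2+C\epsilon\sqrt\ell$ of $\ip v{Bh}$. By Cauchy--Schwarz, \eqref{eq:tails} and \eqref{eq:outliers}, the other two terms have absolute values at most $\sqrt{6\epsilon\cdot C\epsilon\ell}$ and $\sqrt{3\epsilon\cdot C(r+\epsilon\ell)}$. This gives the bound on $\hat g$.

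\medskip\noindent\textbf{The Jacobian.} Take $F=\ip vW\ip vG$, so that the left side of \eqref{eq:split} is $1-v^T\hat Bv$. The first term on the right is within $C(r+\epsilon\sqrt\ell)$ of $1-v^TBv$. The second has absolute value at most $C\epsilon\ell$. The vector $G_i$ is part of $\xi_i$ even when $i\notin\mathcal I$, so \eqref{eq:tails} gives $\frac1n\sum_{i\notin\mathcal I}\ip v{G_i}^2\le C\epsilon\ell$. By Cauchy--Schwarz and \eqref{eq:outliers}, the third term has absolute value at most $C\sqrt{(r+\epsilon\ell)\epsilon\ell}\le C(r+\epsilon\ell)$. Since $\hat B-B$ is symmetric, this gives the bound on $\hat B$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:anneal}}

\subsection{Proof of Lemma~\ref{lem:anneal}}\label{app:anneal}

\begin{proof}
We show by induction that $\norm h\le r/2$ at each level that is reached, before rounding. At the first level $\theta=0$, so
\[
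\norm h^2\le4^{-J}\psi\norm M R^2\le\epsilon^2\le r^2/4.
\]
Rounding changes $h$ by at most $\epsilon/2$. So \textsc{Probe} is called with $\norm h\le r$, and \eqref{eq:accurate} holds. By \eqref{eq:small}, this implies $\norm{\hat B-B}\le1/(128\psi)$.

Suppose that a direction is returned. Then $v^TBv\le1/(32\psi)$, and Lemma~\ref{lem:iso}(c) gives
\[
\norm z_\Sigma^2\le2\psi\,v^TBv\le\frac1{16}=\frac{\norm z_M^2}{16}.
\]

Otherwise $\norm{\hat B^{-1}}\le64\psi$. The error after the Newton step is
\[
h'=h-\hat B^{-1}\hat g=\hat B^{-1}\big((\hat B-B)h+Bh-\hat g\big),
\]
and so
\[
\norm{h'}\le64C_0\big(2\psi r^2+\psi\epsilon\ell r+\psi\sqrt{\epsilon r}+\psi\epsilon\sqrt\ell\big).
\]
Here $\psi\epsilon\sqrt\ell=r/C_3$. Since $\sqrt\ell\ge\psi$, we have $r\ge C_3\psi^2\epsilon$, which gives $\psi\sqrt{\epsilon r}\le r/\sqrt{C_3}$. Choosing $C_3$ large and then applying \eqref{eq:small} to the first two terms, we get $\norm{h'}\le r/4$. Passing to the next level doubles $\Lambda^{1/2}$, which completes the induction.

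If a parameter is returned, then $\Lambda=\psi M$ at the last level, and $\sqrt\psi\,\norm{\hat\theta-\theta^*}_M=\norm{h'}\le r$. At that level $B\succeq I/(128\psi)$. The left inequality in Lemma~\ref{lem:iso}(c), with $s=\psi$, now gives $\Sigma\succeq M/128$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:batch}}\label{app:batch}

\begin{proof}
By Markov's inequality, a point from $p^*$ has norm greater than $R/\sqrt\epsilon$ with probability at most $\epsilon$. So each sample, after the replacement step, can be coupled with a sample from $p^*$ from which it differs with probability at most $2\epsilon$. We do this independently for all samples. Let $Z_i^\circ$ be the differences formed from the clean samples, and let $\zeta_i=\Sigma^{-1/2}Z_i^\circ$. Then $\EE\zeta_i\zeta_i^T=I$, and Lemma~\ref{lem:iso}(a) gives, for unit $v$,
\[
\EE\ip v{\zeta_i}^4\le\tfrac12(1+4\psi)+\tfrac32\le4\psi.
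\]

Let $\Ig=\{i:Z_i=Z_i^\circ\text{ and }\norm{\zeta_i}^2\le800d/\beta\}$. An index lies outside $\Ig$ with probability at most $4\epsilon+\beta/800\le\beta/400$. By Markov's inequality, $|\Ig|\ge(1-\beta/4)m$ with probability at least $0.99$. By the matrix Chernoff bound \cite{Tropp},
\[
\frac1m\sum_i\zeta_i\zeta_i^T\,\mathbf 1\big[\norm{\zeta_i}^2\le800d/\beta\big]\preceq2I
\]
except with probability $d\exp(-m\beta/(2400d))\le0.01$. These two events give (a).

The sets $\{x:\ip vx^2>u\}$ form a class of VC dimension $O(d)$, and $m\ge Cd/\beta^2$. So with probability at least $0.99$, the empirical frequency of each of them among $\zeta_1,\dots,\zeta_m$ is within $\beta$ of its probability \cite{DL01}. If $|S|\ge(1-\beta)m$, then $S\cap\Ig$ omits at most $2\beta m$ indices. Using $\min(x,b)\ge x-x^2/b$ for $x\ge0$ and $b>0$, we get for every unit $v$
\[
\frac1m\sum_{i\in S\cap\Ig}\ip v{\zeta_i}^2
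\ge\int_0^{16\psi}\big(\Pr[\ip v{\zeta_1}^2>u]-3\beta\big)\,du
\ge1-\frac{4\psi}{16\psi}-48\beta\psi\ge\frac12.
\]
Hence $M_S\succeq\Sigma$. The upper bound in (b) holds because $\norm{Z_i}^2\le2R^2/\epsilon$ for every $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Resources.} The sample size is $2m+n$, and $\psi^2\le1/\epsilon^2$. There are at most $m(J+1)$ calls to \textsc{Probe}, and each makes $n$ oracle calls. We set the oracle accuracy to $\gamma=1/(100nm(J+1))$. The execution can then be coupled with one that uses an exact oracle, except with probability $0.01$. From now on the oracle is exact.

\medskip\noindent\textbf{Reusing the second batch.} Condition on a first batch satisfying Lemma~\ref{lem:batch}. The second batch is independent of it. Couple the second batch with clean samples as in Appendix~\ref{app:batch}. By Chebyshev's inequality, at most $3\epsilon n$ of its points differ from their clean copies, except with probability $2/(\epsilon n)\le0.01$.

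Call a triple $(S,j,\theta)$ \emph{admissible} if $|S|\ge(1-\beta)m$, $0\le j\le J$, and, with $\Lambda=4^{-j}\psi M_S$, the vector $\Lambda^{1/2}\theta$ is a point of $(\epsilon/\sqrt d)\mathbb Z^d$ within distance $r$ of $\Lambda^{1/2}\theta^*$. By comparing volumes, a ball of radius $r\le1$ contains at most $(9/\epsilon)^d$ lattice points. So the number of admissible triples is at most
\[
H=2^m(J+1)(9/\epsilon)^d.
\]
This list of triples does not depend on the second batch. Put $t=\log(800H)$. Then
\[
d+t\le CC_1\,\ell\,\big(d\log(2d)+\log\log R\big)\le\epsilon^2\ell n
\]
for $C_2$ large. For each admissible triple, run \textsc{Probe} in advance on the second batch, with independent internal randomness. By Lemma~\ref{lem:probe} and a union bound, all of these runs satisfy \eqref{eq:accurate}, except with further probability $0.01$.

The algorithm never uses the same pair $(S,j)$ twice. Answering its admissible calls with the precomputed runs therefore leaves its distribution unchanged. Condition on the second batch and on these runs, and assume that the events above hold. Every call with $\norm h\le r$ is admissible, so Lemma~\ref{lem:anneal} applies in every round. The deletions are the only remaining source of randomness.

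\medskip\noindent\textbf{Termination.} Suppose that a round produces a direction $z$. By Lemma~\ref{lem:batch}(a),
\[
\sum_{i\in S\cap\Ig}\ip z{Z_i}^2\le2m\norm z_\Sigma^2\le\frac m8\norm z_{M_S}^2=\frac14\sum_{i\in S}\ip z{Z_i}^2.
\]
So the deleted index lies outside $\Ig$ with probability at least $3/4$.

Let $N=\lfloor\beta m\rfloor$. For $k\le N$, let $\chi_k$ indicate that either the algorithm has returned by the end of round $k$, or it deletes an index outside $\Ig$ in round $k$. Given the past, $\chi_k=1$ with probability at least $3/4$. If the algorithm fails, then $\sum_k\chi_k\le\beta m/4\le N/2$. By the Azuma--Hoeffding inequality, this has probability at most $e^{-N/8}$, which is at most $0.01$ for $C_1$ large.

\medskip\noindent\textbf{Correctness.} The failure probabilities add up to at most $0.07$. Otherwise the algorithm returns $(\hat\theta,M)$ with $\Sigma\preceq M\preceq128\,\Sigma$ and
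\[
\norm{\hat\theta-\theta^*}_\Sigma\le\norm{\hat\theta-\theta^*}_M\le r/\sqrt\psi=C_3\epsilon\sqrt{\psi\ell}.
\]
By \eqref{eq:small}, this is at most $1/\psi$. Lemma~\ref{lem:iso}(b) completes the proof.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Let $\rho>0$ be a small absolute constant. Apply Theorem~\ref{thm:main} with $\psi=C\log(2d)$, and call the output $(\theta_1,M)$. For $c$ small enough, \eqref{eq:small} gives $\norm{\theta_1-\theta^*}_M\le\rho$. So the set $\Omega=\{\theta:\norm{\theta-\theta_1}_M\le\rho\}$ contains $\theta^*$.

For $\theta\in\Omega$, let $F=\ip{\theta-\theta^*}{X-\mu}$ with $X\sim p^*$. This variable is centered and log-concave, with standard deviation at most $2\rho$. Every real log-concave variable satisfies $\norm F_{L^k}\le Ck\norm F_{L^2}$ \cite{LV07}. Summing the exponential series gives $\norm{e^F-1}_{L^2}\le C\rho$. Hence $p_\theta$ is normalizable, and its density $L$ with respect to $p^*$ satisfies $\norm{L-1}_{L^2}\le C\rho$.

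Consider an affine function that has mean zero and variance one under $p^*$. By Cauchy--Schwarz and the same moment bound, its first two moments change by at most $C\rho$ when $p^*$ is replaced by $p_\theta$. For small $\rho$, it follows that
\[
M/256\preceq\Sigma/2\preceq\Cov(p_\theta)\preceq2\Sigma\preceq2M\qquad\text{for all }\theta\in\Omega.
\]

Now use the statistic $M^{-1/2}x$ and the parameter $M^{1/2}\theta$. In these coordinates $\Omega$ is a Euclidean ball. Each of its members is log-concave with covariance between $I/256$ and $2I$, and so has sub-exponential marginals with an absolute constant. Theorem~\ref{thm:dkss}, run on fresh samples, gives the claimed error. The total failure probability is at most $0.08$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Guruswami and Raghavendra \cite{GR} prove the following for all constants $\eta,\delta>0$. Given labeled points $(z_j,y_j)\in\{\pm1\}^k\times\{\pm1\}$, $j\le N$, of which some halfspace labels a $1-\eta$ fraction correctly, it is NP-hard to find a halfspace that labels a $1/2+\delta$ fraction correctly. Take $\eta=\epsilon/2$ and $\delta=0.05$.

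Put $\bar z_j=(z_j,1)$ and $x_{j,y}=(e_j,y\bar z_j)\in\RR^{N+k+1}$. Let $\nu$ be the counting measure on these $2N$ points, and let $q$ be uniform on the points $x_{j,y_j}$. For $\theta=(a,u)$ we have $p_\theta(x_{j,y})\propto\exp(a_j+y\ip u{\bar z_j})$.

A halfspace on the hypercube has integer weights of polynomial bit length and margin at least one. Scale the promised halfspace to a vector $u$ with margin at least $\log(2/\epsilon)$, and set $a_j=-\log\cosh\ip u{\bar z_j}$. Under this parameter $\theta^*$, the index $j$ is uniform and $\Pr[y\ne y_j]\le\epsilon$. So $\TV(q,p^*)\le\epsilon$, and $\log R$ can be taken polynomial in the input size.

Suppose that $\hat\theta=(\hat a,\hat u)$ satisfies $\TV(p_{\hat\theta},p^*)\le1/5$. Then $\norm{p_{\hat\theta}-q}_1\le0.44$. If $y_j\ip{\hat u}{\bar z_j}\le0$, then $p_{\hat\theta}(x_{j,-y_j})\ge p_{\hat\theta}(x_{j,y_j})$, and these two points contribute at least $1/N$ to the $\ell_1$ distance. So $\hat u$ labels at least a $0.56$ fraction correctly.
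\end{proof}

\section{Technical lemmas}

We record the published results that were used above and have not already been stated.

\begin{lemma}[\cite{BL}]\label{lem:exp}
If $X$ is $\psi$-isoperimetric with mean $\mu$ and covariance $\Sigma$, then $\EE\exp\ip{v}{X-\mu}\le3$ whenever $\norm v_\Sigma\le\psi^{-1/2}$.
\end{lemma}

\begin{lemma}[{see \cite[Chapter 4]{Vershynin}}]\label{lem:subg}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ copies of a vector $\xi\in\RR^p$ with $\norm{\ip u\xi}_{L^k}\le K\sqrt k$ for all unit $u$ and all $k\ge1$. Let $t\ge1$ and $\delta=\sqrt{(p+t)/n}$. With probability at least $1-4e^{-t}$,
\[
\Big\lVert\frac1n\sum_i\xi_i-\EE\xi\Big\rVert\le CK\delta,\qquad
\Big\lVert\frac1n\sum_i\xi_i\xi_i^T-\EE\,\xi\xi^T\Big\rVert\le CK^2(\delta+\delta^2).
\]
\end{lemma}

\begin{theorem}[{\cite[Theorem 1.8]{DKSS}}]\label{thm:dkss}
Let $\Omega\ni\theta^*$ be a convex set of diameter at most $\exp(\poly(d))$ onto which one can project efficiently. Suppose that for universal constants $c_1,c_2>0$, every $\theta\in\Omega$ satisfies the following:
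\begin{itemize}
\item $\Cov(p_\theta)\succeq c_1I$;
\item $\Pr_{p_\theta}[|\ip v{X-\EE X}|>t]\le2e^{-c_2t}$ for all unit $v$ and all $t>0$;
\item $p_\theta$ can be sampled to total variation error $\gamma$ in time $\poly(d,1/\gamma)$.
\end{itemize}
If $\TV(q,p_{\theta^*})\le\epsilon$ and $\epsilon$ is below a universal constant, then a polynomial-time algorithm takes $\tilde O(d/\epsilon^2)$ samples from $q$ and, with probability at least $0.99$, returns $\hat\theta\in\Omega$ with $\TV(p_{\hat\theta},p_{\theta^*})\le O(\epsilon\log(1/\epsilon))$.
\end{theorem}

\end{document}
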